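\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\Relay}{\mathsf{Relay}}
\newcommand{\Fine}{\mathsf{FineRelay}}
\newcommand{\Est}{\mathsf{Estimate}}
\newcommand{\Near}{\mathsf{Near}}
\newcommand{\Mem}{\mathsf{Member}}

\title{\bf Semi-Supervised Active Clustering with Short-Range Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semi-supervised active clustering (SSAC) recovers an expert's clustering from same-cluster queries. Kim and Ghosh proved that $k$ clusters with margin $\gamma=1+\eps$ can be recovered when every query is answered with probability at least $q$. We extend their theorem to a much weaker oracle. It need only confirm, with probability $q$, pairs that lie in one cluster at distance at most $2\rho$ times the cluster's radius. It may abstain on all other pairs, and it never has to say ``no''. If each cluster has one point within $2\rho-1$ radii of its mean, which is automatic for $\rho=1$, then $\tilde O((k^2/\eps+k^3)/q)$ queries give exact recovery, whatever the size and dimension of the data. The cubic term disappears for $\rho\ge\sqrt3/2$. The model contains the random-weak oracle and both distance-weak oracles of Kim and Ghosh. For the latter two, with one central point per cluster, the earlier bound grows at least like $n^{k-1}$ for $n$ points and fixed $k$. We show that the constant $2\rho-1$ cannot be raised and that the term $k^2/(q\eps)$ is necessary. Our algorithm also tolerates outliers, and in their presence the cubic term and the threshold $\sqrt3/2$ are tight as well.
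\end{abstract}

\section{Introduction}
A dataset usually admits several reasonable clusterings, and only a domain expert can say which one is wanted. In the SSAC framework of Ashtiani, Kushagra and Ben-David \cite{akb}, an algorithm finds out by asking whether chosen pairs of points belong together. When the clusters are separated by a margin, few such queries determine the whole clustering.

Experts cannot answer everything, so Kim and Ghosh \cite{kg} allowed the response ``not-sure''. Their main theorem concerns an oracle that answers each query with probability at least $q$. Every pair is still accessible in that model, because a query can be repeated until it is answered.

The harder case is an oracle that is \emph{never} sure about two distant points. Kim and Ghosh proposed to compare points with a representative near the cluster center, which we call an anchor. This leads to a circular problem. Finding the anchor requires an estimate of the center. Estimating the center requires an unbiased sample of the cluster, and recognizing such a sample requires the anchor. Their analysis waits for points near the center to be drawn at random, which is expensive when these points are rare. We show that one anchor per cluster is enough, at a cost that does not depend on the size of the data.

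\subsection{Our Contributions}
We define a short-range oracle, which combines random and distance-based abstention and need not give negative answers. Theorem~\ref{thm:main} recovers a clustering with margin $\gamma=1+\eps$ from such an oracle using
\[
\tilde O\!\left(\frac{k^2}{q\eps}+\frac{k^3}{q}\right)\ \text{ queries in general, and }\quad \tilde O\!\left(\frac{k^2}{q\eps}\right)\ \text{ queries if }\rho\ge\frac{\sqrt3}{2}.
\]
Its assumptions are weaker than those of each of the three recovery theorems in \cite{kg}.

Two geometric facts break the circularity. First, given a rough guess of the center, we can list a constant number of data points, one of which connects two given members of the cluster. Second, although the oracle may break a sample of a cluster into many disconnected pieces, three of the pieces always determine a good enough guess.

Section~\ref{sec:lower} gives the limits. If anchors may lie any farther from the centers, no number of queries suffices. The first term of the bound is necessary for every fixed $\rho>1/2$. So, for such $\rho$ and small $\eps$, the bound is optimal up to logarithms whenever $\rho\ge\sqrt3/2$ or $\eps\le1/k$. The second term is necessary for $\rho$ just below $\sqrt3/2$ if the data may contain outliers. We do not know whether it is necessary without outliers.

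\begin{remark}
Appendix~\ref{app:proofs} contains all proofs. The paper is theoretical, and we have not optimized constants or logarithmic factors.
\end{remark}

\subsection{Related Work}
Ashtiani et al.\ \cite{akb} obtained the bound $O(k\log n+k^2\eps^{-4}\log(k/\delta))$ for a perfect oracle and failure probability $\delta$, and asked about abstentions. We keep their plan of estimating a center, searching for a radius and removing the cluster. Bressan et al.\ \cite{b20,b21} treat more general margins with a perfect oracle, at a cost exponential in the dimension.

Mazumdar and Saha \cite{ms} and Del Pia et al.\ \cite{dmt} study incorrect answers. They use no geometry, so their query counts are at least linear in $n$. Chien et al.\ \cite{cpm} approximate the $k$-means cost with noisy answers and outliers. We follow them in using a single stream of samples, analyzed by Poissonization. In all of these noise models each pair has a chance of yielding information, which is not so in ours.

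Several tools come from other areas. The quadratic potential in Algorithms~\ref{alg:relay} and~\ref{alg:est} is the $Q$-aggregation functional of Dai, Rigollet and Zhang \cite{drz}, who also minimize it by steps of Frank--Wolfe type \cite{fw}. Lemma~\ref{lem:three} refines Maurey's sampling argument, familiar in clustering from \cite{iki}, with the resampling weights of Fearnhead and Clifford \cite{fc}. The update in Algorithm~\ref{alg:est} is an iterated control variate, in the spirit of \cite{jz}. Our first lower bound embeds the known $\Omega(nk)$ bound for arbitrary partitions (see \cite{ms2}) into instances with a margin.

The closest work is that of Kim and Ghosh \cite{kg,kg2}. The parameters $q$ and $\rho$, the quantity $2\rho-1$, and the use of a central point as a query partner are theirs. We know of no later improvement of their guarantees for distance-weak oracles. Section~\ref{sec:compare} compares the results.

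\section{Problem Setting}
\subsection{Background}
The data $\cX$ consists of $n$ points in Euclidean space $\R^m$, whose locations may coincide. It is partitioned into nonempty clusters $C_1,\dots,C_k$ and a set $C_0$ of outliers. We call these $k+1$ sets the \emph{parts}. We assume $|C_0|\le\frac18\min_{i\ge1}|C_i|$, and that a number $n_0$ with $|C_0|\le n_0\le n$ is known. The setting of \cite{akb,kg} is $n_0=0$. For $i\in[k]$, let $\mu_i$ be the mean of $C_i$ and let $r_i=\max_{x\in C_i}\|x-\mu_i\|$.

\begin{defn}[$\gamma$-margin \cite{akb}]
The clustering has margin $\gamma>1$ if $\|y-\mu_i\|>\gamma r_i$ for all $i\in[k]$ and all $y\in\cX\setminus C_i$.
\end{defn}

A larger margin implies every smaller one, so we write $\gamma=1+\eps$ with $0<\eps\le1$. The papers \cite{akb,kg} also require the clustering to be center-based, meaning that each clustered point is nearest to its own mean. Our algorithm does not need this, and our lower bound instances satisfy it.

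\subsection{Problem Formulation}
A query $Q(x,y)$ on two data points returns $1$ (same cluster), $-1$ (not in the same cluster) or $0$ (not-sure). Nonzero answers are always correct. The goal is to output $C_1,\dots,C_k$ exactly, in any order.

\begin{defn}[Short-Range Oracle]
Let $q\in(0,1]$ and $\rho\in[1/2,1]$. A pair $x,y$ is \emph{within reach} if $x,y\in C_i$ and $\|x-y\|\le2\rho r_i$ for some $i\in[k]$. An oracle is $(q,\rho)$ short-range if each query on a pair within reach returns $1$ with probability at least $q$, conditionally on the past. On all other pairs it may abstain arbitrarily.
\end{defn}

\begin{defn}[Anchor]
An anchor of $C_i$ is a point $a\in C_i$ with $\|a-\mu_i\|\le(2\rho-1)r_i$.
\end{defn}

An anchor is within reach of every point of its cluster. The algorithm is not told which points are anchors.

The $q$ random-weak oracle of \cite{kg}, with abstentions independent across queries as in their analysis, is $(q,1)$ short-range. For $\rho=1$ every clustered point is an anchor. Their local and global distance-weak oracles answer all pairs within reach, so both are $(1,\rho)$ short-range.

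\section{SSAC with Short-Range Oracles}
\subsection{Algorithm and Guarantee}
For a failure probability $\delta\in(0,1)$ and a large absolute constant $c_0$, put
\[
L=\log_2\frac{2(k+n_0)}{\eps\delta},\quad \eta=\lceil c_0L\rceil,\quad \lambda=\frac{\eps}{16},\quad R=\Big\lceil\log_2\frac{4k}{\delta}\Big\rceil,\quad J=\Big\lceil\log_2\frac1\lambda\Big\rceil .
\]
The notation $\tilde O$ hides powers of $L$.

\paragraph{Tests.}
$\Test(x,y)$ asks $Q(x,y)$ up to $\beta=O(L/q)$ times and succeeds if some answer is $1$. The exact value of $\beta$ is set in the proof of Theorem~\ref{thm:main}. Outcomes are stored, so no pair is tested twice, and $\Test(x,x)$ succeeds by convention. Points joined by a chain of successful tests lie in the same part.

\paragraph{Relays.}
To connect distant points $x$ and $y$, we look for a point $z$ for which both $\Test(x,z)$ and $\Test(z,y)$ succeed. We then say that $z$ \emph{relays}. Let $\ell(z)=\max\{\|z-x\|,\|z-y\|\}$. The minimizer of $\ell$ over $\cX$ may lie in another cluster, so the search needs information about the center.

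Given an accurate center $c$, the procedure $\Fine(x,y,c)$ chooses $z$ to minimize $\ell$ among the data points with
\[
\|z-c\|\le(1+\eps/2)\,\|x-y\|/2 .
\]
It succeeds if such a $z$ exists and relays. Given only a rough guess $h$ of the center, called a \emph{hint}, we use Algorithm~\ref{alg:relay}.

\begin{algorithm}[ht]
\caption{$\Relay(x,y,h)$}\label{alg:relay}
\begin{algorithmic}[1]
\STATE If $\Test(x,y)$ succeeds, return success.
\STATE Let $D=\|x-y\|$ and $\xi=1/200$. Write $\tilde z=z-h$.
\STATE List the points $z\in\cX$ with $\|\tilde z\|\le D$ by nondecreasing $\ell(z)$. If there are none, return failure.
\STATE Select the first listed point $z$, and set $(A,p)=(\|\tilde z\|^2,\tilde z)$.
\FOR{each further listed point $z$, in order}
\IF{$\|\tilde z\|^2+2\ip{p}{\tilde z}<A+2\|p\|^2-\xi D^2$}
\STATE Select $z$, and set $(A,p)\leftarrow(1-\xi/8)(A,p)+(\xi/8)(\|\tilde z\|^2,\tilde z)$.
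\ENDIF
\ENDFOR
\STATE Return success if and only if some selected point relays.
\end{algorithmic}
\end{algorithm}

\paragraph{Sampling.}
Every data point has an independent Poisson clock of rate one. Let $Y$ be the set of points not yet removed. Whenever the clock of a point in $Y$ rings, that point becomes a new \emph{sample}. Equivalently, we draw a uniform point of $Y$ and advance the time by an exponential variable of rate $|Y|$. Samples are counted with multiplicity. We test all pairs of current samples, and call the connected components of the graph of successful tests on them the \emph{pieces}.

For a multiset $Z$ of samples with mean $\bar z$ and first element $z_1$, define two functions $\cX\to\{0,1\}$ that vanish outside $Y$. For $x\in Y$:
\begin{itemize}
\item $\Near_Z(x)=1$ if and only if $\Test(x,z)$ succeeds for some $z\in Z$;
\item $\Mem_Z(x)=1$ if and only if $\Near_Z(x)=1$ or $\Relay(z_1,x,\bar z)$ succeeds.
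\end{itemize}

\paragraph{Centers.}
At the start we draw independent uniform \emph{marks} $U_{x,e,j}\in[0,1]$ for $x\in\cX$, $e\in[R]$ and $j\in[J]$. For a time $T$, let
\[
\pi(T)=\min\Big\{1,\frac{2^{13}T}{\eta\eps}\Big\},\qquad P_{e,j}(T)=\{x\in\cX:U_{x,e,j}\le\pi(T)\}.
\]
Algorithm~\ref{alg:est} takes a supposed indicator $\phi$ of a cluster and returns $O(R/\eps)$ candidate centers. It evaluates $\phi$ only on the sets $P_{e,j}(T)$. These sets do not depend on $\phi$, so many calls can share the same tests.

\begin{algorithm}[ht]
\caption{$\Est(\phi,v,T)$}\label{alg:est}
\begin{algorithmic}[1]
\FOR{each $e\in[R]$ and each $M=\frac{\eta}{2T}(1+\lambda)^t\le\min\{n,2\eta/T\}$, $t=0,1,\dots$}
\STATE $c\leftarrow v$
\FOR{$j=1$ to $J$}
\STATE Write $u(w)=\frac1M\sum_xw_xx$. Among $w\in[0,1]^{\cX}$ with $\sum_xw_x=M$, find a minimizer of $\frac1M\sum_xw_x\|x-c\|^2+\|u(w)-c\|^2$, breaking ties by a fixed rule.
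\STATE $c\leftarrow u(w)+\frac{1}{M\pi(T)}\sum_{x\in P_{e,j}(T)}(\phi(x)-w_x)(x-u(w))$
\ENDFOR
\STATE Add $c$ to the output list.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Radii.}
Given a candidate center $c$, order $\cX$ as $x_1,\dots,x_n$ by nondecreasing $d_j=\|x_j-c\|$. Call $j$ a \emph{gap} if $j=n$ or $d_{j+1}>(1+\eps/3)d_j$. Keep the last $\lceil13k/\eps^2\rceil+n_0$ gaps, or all of them if there are fewer. Use binary search to look for the last kept gap $j$ with $\Mem_Z(x_j)=1$. The \emph{candidate cluster} of $c$ is $\{x_1,\dots,x_j\}$, or the empty set if no such gap is found.

\begin{algorithm}[ht]
\caption{SSAC for Short-Range Oracles}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\cX$, the oracle $Q$, and $k,\gamma,q,\delta,n_0$.
\STATE $Y=\cX$, samples $S=\emptyset$, stored hints $H=\emptyset$.
\FOR{$k$ rounds}
\STATE \textbf{Phase 1: certify a sample of one cluster.}
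\REPEAT
\STATE Draw the next sample $v$, at time $T$. Add it to $S$ and test it against all of $S$. Let $G$ be its piece.
\STATE (a) If $|G|=\eta$, certify $G$.
\STATE (b) For each piece $G'\ne G$ with $|G|+|G'|=\eta$, pick $y'\in G'$. Certify $G\cup G'$ if $\Fine(v,y',c)$ succeeds for some $c$ in $\Est(\Near_{G\cup G'},v,T)$.
\STATE (c) For all pieces $G',G''$, which may equal $G$ or each other, pick $y'\in G'$ and $y''\in G''$. Form every convex combination $h$ of the means of $G,G',G''$ whose coefficients are multiples of $1/1000$. Add $(v,h)$ to $H$ if $\Relay(v,y',h)$ and $\Relay(v,y'',h)$ succeed.
\STATE (d) For each $(u,h)\in H$, certify $\{y\in S:\Relay(u,y,h)\text{ succeeds}\}$ if it has $\eta$ elements.
\UNTIL{some multiset $Z$ has been certified in this round}
\STATE \textbf{Phase 2: find the center.} Compute the list $\Est(\Mem_Z,v,T)$.
\STATE \textbf{Phase 3: find the cluster.} Compute the candidate cluster of each listed center. While two different candidates remain, evaluate $\Mem_Z$ at a point where they differ and discard the one that disagrees.
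\STATE Output the surviving candidate, and remove its points from $Y$ and $S$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose that the clustering has margin $1+\eps$, the oracle is $(q,\rho)$ short-range, and every cluster has an anchor. Then Algorithm~\ref{alg:main} outputs $C_1,\dots,C_k$ with probability at least $1-\delta$, using
\[
O\!\left(\frac{L^5}{q}\Big(\frac{k^2}{\eps}+k^3\Big)\right)
\]
queries. If $\rho\ge\sqrt3/2$, steps (c) and (d) can be omitted, and $O(L^4k^2/(q\eps))$ queries suffice.
\end{theorem}

The main task is to show that Phase 1 recognizes \emph{all} of the first $\eta$ samples of a cluster, so that abstentions cause no bias. For $\rho\ge\sqrt3/2$ these samples form at most two pieces, which steps (a) and (b) handle. For smaller $\rho$ there may be many pieces. Three of them then yield a hint with which $\Relay$ connects any two points of the cluster, and step (c) finds this hint.

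\begin{remark}
The algorithm does not use $\rho$, except to decide whether to omit (c) and (d). Apart from its queries, it consists of $\mathrm{poly}(n,m,1/\eps,\log(1/\delta))$ arithmetic operations, random draws and convex quadratic programs. For $q=1$ one can take $\beta=1$, so that no query is repeated.
\end{remark}

\subsection{Comparison to Earlier Guarantees}\label{sec:compare}
Let $n_0=0$, and let $f$ be the smallest fraction of anchors in a cluster. The table omits logarithms other than the $\log n$ of binary search. In the two middle rows, the earlier bound is at least the quantity shown, which comes from the sample size used in the proofs of \cite{kg}.

\begin{center}
\begin{tabular}{lll}
\toprule
Oracle & Kim and Ghosh \cite{kg} & Theorem~\ref{thm:main}\\
\midrule
$q$ random-weak & $k^2q^{-(k-1)}\eps^{-2}+(k/q)\log n$ & $k^2/(q\eps)$\\
local distance-weak & $(2f)^{-(k-1)}\eps^{-2}$ & $k^2/\eps+k^3$\\
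global distance-weak & $f^{-2(k-1)}\eps^{-2}$ & $k^2/\eps+k^3$\\
$(q,\rho)$ short-range & not covered & $(k^2/\eps+k^3)/q$\\
\bottomrule
\end{tabular}
\end{center}

In the first row, repeating queries already replaces $q^{k-1}$ by $q$. Repetition does not help in the other rows. With equal clusters and one anchor in each, $f=k/n$. The distance-weak theorems of \cite{kg} also ask for extra slack in the anchor condition and, in the local model, restrict the abstentions between clusters. Moreover, their proofs invoke a lemma in which being answered is independent of the sampled point, a property that distance-based abstention does not have. Our proof does not rely on those theorems.

\section{Limits of Short-Range Oracles}\label{sec:lower}
The anchor condition marks the boundary of identifiability.

\begin{prop}\label{prop:anchor}
Let $1/2\le\rho<1$, $2\rho-1<\alpha'\le1$ and $1<\gamma<\sqrt{1+\alpha'+\alpha'^2}$. Suppose that we only assume that each $C_i$ has a point within $\alpha'r_i$ of $\mu_i$. Then no algorithm succeeds with probability above $1/2$ on all instances with margin $\gamma$ and a $(1,\rho)$ short-range oracle. This holds for $k=2$, without outliers, and for any number of queries.
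\end{prop}

When anchors exist, both terms of the query bound are needed.

\begin{theorem}\label{thm:lower}
Let $k\ge2$. Suppose that an algorithm makes at most $t_0$ queries and succeeds with probability at least $2/3$ under the assumptions of Theorem~\ref{thm:main}.
\begin{itemize}
\item[(a)] If $\rho>1/2$ and $\eps\le(2\rho-1)/18$, then $t_0=\Omega\big((2\rho-1)k^2/(q\eps)\big)$. This holds without outliers and for a $q$ random-weak oracle.
\item[(b)] If $0.82\le\rho<\sqrt3/2$, $\eps\le0.01$ and $n_0\ge k^3$, then $t_0=\Omega(k^3/q)$.
\end{itemize}
\end{theorem}

Thus, for $\eps=0.01$, $\delta=1/3$ and $n_0=k^3$, the query complexity is $\tilde\Theta(k^2/q)$ for $\rho\ge\sqrt3/2$ and $\tilde\Theta(k^3/q)$ for $0.82\le\rho<\sqrt3/2$.

\section{Conclusion and Future Work}
An expert who only confirms nearby pairs, and does so only some of the time, can still convey a margin clustering exactly. One anchor per cluster suffices, and the number of queries does not grow with the size or dimension of the clustered data. The main open question is whether the $k^3$ term can be removed for $\rho<\sqrt3/2$ when there are no outliers. It would also be useful to reduce the large constants in the relay procedure, and to handle random abstentions that persist when a query is repeated.

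\begin{thebibliography}{99}
\bibitem{akb} H. Ashtiani, S. Kushagra and S. Ben-David. Clustering with same-cluster queries. \emph{NIPS}, 2016.
\bibitem{b20} M. Bressan, N. Cesa-Bianchi, S. Lattanzi and A. Paudice. Exact recovery of mangled clusters with same-cluster queries. \emph{NeurIPS}, 2020.
\bibitem{b21} M. Bressan, N. Cesa-Bianchi, S. Lattanzi and A. Paudice. On margin-based cluster recovery with oracle queries. \emph{NeurIPS}, 2021.
\bibitem{cpm} I Chien, C. Pan and O. Milenkovic. Query $K$-means clustering and the double Dixie cup problem. arXiv:1806.05938, 2018.
\bibitem{drz} D. Dai, P. Rigollet and T. Zhang. Deviation optimal learning using greedy $Q$-aggregation. \emph{Annals of Statistics} 40, 2012.
\bibitem{dmt} A. Del Pia, M. Ma and C. Tzamos. Clustering with queries under semi-random noise. \emph{COLT}, 2022.
\bibitem{fc} P. Fearnhead and P. Clifford. On-line inference for hidden Markov models via particle filters. \emph{J. Royal Statistical Society B} 65, 2003.
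\bibitem{fw} M. Frank and P. Wolfe. An algorithm for quadratic programming. \emph{Naval Research Logistics Quarterly} 3, 1956.
\bibitem{iki} M. Inaba, N. Katoh and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. \emph{SoCG}, 1994.
\bibitem{jz} R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. \emph{NIPS}, 2013.
\bibitem{kg} T. Kim and J. Ghosh. Semi-supervised active clustering with weak oracles. arXiv:1709.03202, 2017.
\bibitem{kg2} T. Kim and J. Ghosh. Relaxed oracles for semi-supervised clustering. arXiv:1711.07433, 2017.
\bibitem{ms} A. Mazumdar and B. Saha. Clustering with noisy queries. arXiv:1706.07510, 2017.
\bibitem{ms2} A. Mazumdar and B. Saha. Query complexity of clustering with side information. arXiv:1706.07719, 2017.
\end{thebibliography}

\appendix
\section{Concentration Inequalities}
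We use the standard Chernoff bounds. If $W$ is a Poisson variable or a sum of independent indicators, and $\E W\le\Lambda$, then
\begin{equation}\label{eq:chernoff}
P(W\ge2\Lambda)\le e^{-\Lambda/3},\qquad P(W\le\E W/2)\le e^{-\E W/8}.
\end{equation}
Let $\bar z$ be the average of $\eta$ i.i.d.\ vectors that lie within distance $r$ of their mean $\mu$. Then $\E\|\bar z-\mu\|^2\le r^2/\eta$, and changing one vector changes $\|\bar z-\mu\|$ by at most $2r/\eta$. McDiarmid's inequality therefore gives, for $t>0$,
\begin{equation}\label{eq:mean}
P\big(\|\bar z-\mu\|>r(\eta^{-1/2}+t)\big)\le e^{-\eta t^2/2}.
\end{equation}

\section{Proofs and Supplementary Analyses}\label{app:proofs}
Put $\alpha=2\rho-1$. In the lemmas, $C$ is a cluster with mean $\mu$, radius $r$ and anchor $a$. A run is \emph{reliable} if every test that it performs on a pair within reach succeeds.

\subsection{Proofs for Relays and Hints}
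Define
\[
\Psi(h)=\|h-a\|^2+\|h-\mu\|^2+\tfrac12\|a-\mu\|^2 ,
\]
and call $h$ a \emph{good hint} for $C$ if $\Psi(h)\le0.98\,r^2$. This condition does not depend on the pair to be connected.

\begin{lemma}\label{lem:relay}
Every call of $\Relay$ makes $O(1)$ tests. In a reliable run, if $x\in C$ and $h$ is a good hint for $C$, then $\Relay(x,y,h)$ succeeds if and only if $y\in C$.
\end{lemma}
\begin{proof}
At all times $A=\E\|\tilde z\|^2$ and $p=\E\tilde z$ for some distribution on the points selected so far. Hence $F=A+\|p\|^2$ lies in $[0,2D^2]$. An update changes $F$ by
\[
\frac\xi8\big(\|\tilde z\|^2+2\ip p{\tilde z}-A-2\|p\|^2\big)+\frac{\xi^2}{64}\|\tilde z-p\|^2
<-\frac{\xi^2D^2}{8}+\frac{\xi^2D^2}{16}=-\frac{\xi^2D^2}{16}.
\]
There are no updates if $D=0$. So at most $1+32/\xi^2$ points are selected.

Success implies $y\in C$. Conversely, let $y\in C$ and suppose that $\Test(x,y)$ fails. Then $r\le2\rho r<D\le2r$. Since $\|a-h\|\le r$, the anchor is listed, and $\ell(a)\le(1+\alpha)r=2\rho r$. If $a$ is selected, it relays.

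Otherwise, consider the distribution at the moment when $a$ is scanned. Every point $z$ in its support has $\ell(z)\le\ell(a)\le2\rho r$. Because $a$ was not selected,
\[
A\le\|\tilde a\|^2+2\ip p{\tilde a}-2\|p\|^2+\xi D^2 .
\]
With $\tilde\mu=\mu-h$, it follows that
\begin{align*}
\E\|z-\mu\|^2&=A-2\ip p{\tilde\mu}+\|\tilde\mu\|^2\\
&\le\|\tilde a\|^2+\|\tilde\mu\|^2+2\ip p{a-\mu}-2\|p\|^2+\xi D^2\\
&\le\Psi(h)+4\xi r^2\ \le\ r^2 .
\end{align*}
The last line uses $2\ip pb-2\|p\|^2\le\frac12\|b\|^2$. Some point $z$ of the support therefore has $\|z-\mu\|\le r$. The margin gives $z\in C$, and since $\ell(z)\le2\rho r$, this point relays.
\end{proof}

\begin{lemma}\label{lem:fine}
In a reliable run, $\Fine(x,y,c)$ succeeds whenever $x,y\in C$, $\|x-y\|>2\rho r$ and $\|c-\mu\|\le\eps r/4$.
\end{lemma}
\begin{proof}
The search radius lies between $(1+\eps/2)\rho r$ and $(1+\eps/2)r$. Since $\rho\ge\alpha$ and $\rho\ge1/2$, it is at least $(\alpha+\eps/4)r$. So $a$ is eligible, and the chosen point $z$ has $\ell(z)\le\ell(a)\le2\rho r$. Also $\|z-\mu\|\le(1+3\eps/4)r$, so $z\in C$. Hence $z$ relays.
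\end{proof}

In the next two lemmas, $Z$ is a multiset of points of $C$ whose mean satisfies $\|\bar z-\mu\|\le r/200$. It is split into nonempty pieces $G_1,\dots,G_N$, and points of different pieces are more than $2\rho r$ apart. Both lemmas are trivial for $r=0$, so in the proofs we normalize to $\mu=0$ and $r=1$.

Let $g_i$ be the mean of $G_i$, and put $\kappa=2\rho^2-1$. Points $x,y$ of different pieces satisfy $\ip xy\le1-\frac12\|x-y\|^2<-\kappa$. By averaging, $\ip{g_i}{g_{i'}}<-\kappa$ for $i\ne i'$. So every set $I$ of $j$ indices satisfies
\begin{equation}\label{eq:simplex}
\Big\|\sum_{i\in I}g_i\Big\|^2\le j-j(j-1)\kappa,\qquad\text{with strict inequality if }j\ge2 .
\end{equation}

\begin{lemma}\label{lem:two}
If $\rho\ge\sqrt3/2$, then $N\le2$, and every $x\in C$ is within reach of some point of $Z$.
\end{lemma}
\begin{proof}
Here $\kappa\ge1/2$, so \eqref{eq:simplex} is impossible for $j=3$. The average of $\|x-z\|^2$ over $z\in Z$ is at most $2-2\ip x{\bar z}\le2.01<(2\rho)^2$.
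\end{proof}

\begin{lemma}[Three pieces suffice]\label{lem:three}
If $\rho\le\sqrt3/2$, then $\bar z$ is a good hint. Moreover, some convex combination of at most three of the means $g_i$, with coefficients that are multiples of $1/1000$, is a good hint.
\end{lemma}
\begin{proof}
The gradient of $\Psi$ is $4h-2a$, so $\Psi$ is $6$-Lipschitz on the unit ball. Since $\Psi(0)\le\frac32\alpha^2$,
\[
\Psi(\bar z)\le\tfrac32\alpha^2+0.03 .
\]
As $\alpha\le\sqrt3-1$, we have $\frac32\alpha^2<0.81$. This proves the first claim.

We will construct a random convex combination $h$ of at most three means such that $\E h=\bar z$ and the variance $V=\E\|h-\bar z\|^2$ satisfies
\begin{equation}\label{eq:variance}
\tfrac32\alpha^2+2V\le0.925 .
\end{equation}
This suffices. Indeed $\E\Psi(h)=\Psi(\bar z)+2V\le0.955$, so some outcome has $\Psi(h)\le0.955$. Round its coefficients up or down to multiples of $1/1000$, keeping their sum equal to one. This moves $h$ by at most $0.003$ and leaves $\Psi(h)\le0.973$.

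Let $w_i=|G_i|/|Z|$, so that $\bar z=\sum_iw_ig_i$.

\emph{Case 1: $N\le3$.} Take $h=\bar z$, so that $V=0$.

\emph{Case 2: $\alpha\le\sqrt2-1$.} Draw three indices independently according to $w$, and let $h$ be the average of their means. Then $V\le1/3$, and $\frac32(\sqrt2-1)^2+\frac23<0.925$.

\emph{Case 3: $N\ge4$ and $\alpha>\sqrt2-1$.} Now $\kappa>0$. Inequality \eqref{eq:simplex} with $j=4$ gives $\kappa<1/3$, that is, $\alpha<\sqrt{8/3}-1$.

The continuous function $\theta\mapsto\sum_i\min\{1,w_i/\theta\}$ equals $N$ for small $\theta>0$ and is at most $3$ at $\theta=1/3$. Choose $\theta\in(0,1/3]$ at which it equals $3$. A vector in $[0,1]^N$ with sum $3$ is a convex combination of indicators of three-element sets. So there is a random three-element set $I$ with $P(i\in I)=\min\{1,w_i/\theta\}$. Put
\[
h=\sum_{i\in I}\max\{w_i,\theta\}\,g_i ,\qquad\text{so that}\quad\E h=\bar z .
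\]
Indices with $w_i\ge\theta$ always belong to $I$. The remaining elements of $I$ form a set $I'$ of fixed size $j\le3$, and each has coefficient $\theta$. The sum of the coefficients is therefore constant, and it equals its expectation $1$.

Only the terms in $I'$ are random, so \eqref{eq:simplex} gives
\[
V\le\theta^2\,\E\Big\|\sum_{i\in I'}g_i\Big\|^2\le\frac{j-j(j-1)\kappa}{9}\le\frac{3-5\kappa}{9}.
\]
The last step holds for each $j\le3$ because $0\le\kappa\le1/3$. Substituting $\kappa=(1+\alpha)^2/2-1$ yields
\[
\tfrac32\alpha^2+2V\le\frac{17\alpha^2-20\alpha+22}{18}.
\]
The right side is convex in $\alpha$. It is below $0.925$ at $\alpha=\sqrt2-1$ and below $0.898$ at $\alpha=\sqrt{8/3}-1$. This proves \eqref{eq:variance}.
\end{proof}

\subsection{Proofs for Centers and Radii}
\begin{lemma}\label{lem:est}
Let $\phi$ be the indicator of $C$, let $v\in C$, and let $\eta/2\le|C|T\le2\eta$. With probability at least $1-2^{-R}$ over the marks, $\Est(\phi,v,T)$ contains a point $c$ with $\|c-\mu\|\le\eps r/4$.
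\end{lemma}
\begin{proof}
Place the origin at $\mu$. One of the values $M$ satisfies $M\le|C|\le(1+\lambda)M$. Fix this value and an index $e$. Consider one step, from $c$ to $c'$, conditionally on $c$. Let $w$ be the minimizer, and put
\[
u=u(w),\quad b=\frac1M\sum_{x\notin C}w_x,\quad B=\frac1M\sum_{x\notin C}w_x\|x\|^2,\quad\Delta=2\|c\|+\lambda r .
\]
The margin gives $br^2\le B/\gamma^2$, and so $B-br^2\ge\eps B/2$.

Expanding squares shows that the objective equals
\[
\frac1M\sum_xw_x\|x\|^2+\|u(w)-2c\|^2-2\|c\|^2 .
\]
Form a feasible vector $w^*$ by moving into $C$ all the weight that $w$ places outside $C$. This is possible because $M\le|C|$, and it lowers the first term by at least $B-br^2$. Since $\sum_{x\in C}x=0$, we have $Mu(w^*)=-\sum_{x\in C}(1-w^*_x)x$, and hence $\|u(w^*)\|\le\lambda r$. The optimality of $w$ now gives
\[
\eps B/2+\|u-2c\|^2\le\|u(w^*)-2c\|^2\le\Delta^2 .
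\]
Thus $B\le2\Delta^2/\eps$ and $\|u\|\le2\Delta$.

Next, $\frac1M\sum_{x\in C}(1-w_x)\le\lambda+b$. Consequently
\[
\frac1M\sum_x|\phi(x)-w_x|\le3,\qquad\frac1M\sum_x|\phi(x)-w_x|\,\|x\|^2\le2B+\lambda r^2 .
\]
Using $\lambda r^2\le\Delta^2/\lambda=16\Delta^2/\eps$, we obtain
\begin{equation}\label{eq:residual}
\frac1M\sum_x(\phi(x)-w_x)^2\|x-u\|^2\le4B+2\lambda r^2+6\|u\|^2\le\frac{64\Delta^2}{\eps}.
\end{equation}

The marks used in this step are independent of $c$. Therefore $\E c'=(1-|C|/M)u$, which has norm at most $2\lambda\Delta\le\Delta/8$. If $\pi(T)=1$, then $c'$ has no variance. Otherwise $M\pi(T)\ge2^{12}/\eps$, and \eqref{eq:residual} gives
\[
\E\|c'-\E c'\|^2\le\frac{64\Delta^2}{\eps M\pi(T)}\le\frac{\Delta^2}{64}.
\]
In both cases,
\[
\E\|c'\|^2\le\frac{\Delta^2}{32}\le\frac{\|c\|^2}{4}+\frac{\lambda^2r^2}{16}.
\]
The iteration starts with $\|c\|\le r$. After $J$ steps, $\E\|c\|^2\le4^{-J}r^2+\lambda^2r^2/12\le2\lambda^2r^2$. By Markov's inequality, $\|c\|\le4\lambda r=\eps r/4$ with probability at least $1/2$. For $r=0$ this holds almost surely. The $R$ values of $e$ use independent marks, which completes the proof.
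\end{proof}

\begin{lemma}\label{lem:radius}
If $\|c-\mu\|\le\eps r/4$ and $\Mem_Z$ is the indicator of $C$, then the candidate cluster of $c$ is $C$.
\end{lemma}
\begin{proof}
Points of $C$ are within $(1+\eps/4)r$ of $c$, and all other points are farther than $(1+3\eps/4)r$. Since $(1+\eps/4)(1+\eps/3)\le1+3\eps/4$, the cluster is a prefix of the order and $|C|$ is a gap. It remains to show that this gap is kept.

Let $C'$ be another cluster, of radius $r'$. Take $y,y'\in C'$ and $x\in C$. The margin of $C'$ gives $\eps r'<\|x-y\|\le2\|y-c\|$, and so
\[
\|y'-c\|\le\|y-c\|+2r'\le(1+4/\eps)\|y-c\| .
\]
Distances grow by a factor of more than $1+\eps/3$ from one gap to the next. If $g\ge1$ gaps $j$ have $x_j\in C'$, then $(1+\eps/3)^{g-1}\le1+4/\eps$. Bernoulli's inequality gives $g\le13/\eps^2$. Outliers account for at most $n_0$ gaps. So at most $13(k-1)/\eps^2+n_0$ gaps follow $|C|$.
\end{proof}

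\subsection{Proof of Theorem~\ref{thm:main}}
Let $K=c_1L^4(k^2/\eps+k^3)$, or $K=c_1L^3k^2/\eps$ if steps (c) and (d) are omitted. Here $c_1$ is a large constant. We stop the algorithm if it would exceed $K$ tests or $(k+1)\eta$ samples, or if it cannot continue. Set $\beta=\lceil q^{-1}\ln(4K/\delta)\rceil=O(L/q)$. At most $K\beta$ queries are made, as claimed. We show that with probability at least $1-\delta$ the algorithm finishes correctly within these limits.

\paragraph{Four events.}
Imagine that all clocks run forever. Let $T_i$ be the time of the $\eta$-th ring in $C_i$, let $v_i$ be the point that rings then, and let $Z_i$ be the multiset of the first $\eta$ points to ring in $C_i$. These points are i.i.d.\ uniform on $C_i$. Put $T_0=2\eta/\min_{i\ge1}|C_i|$ and
\[
P^*=\bigcup_{i=0}^k\ \bigcup_{e,j}\big(P_{e,j}(T_i)\cap C_i\big).
\]
Consider the following events.
\begin{itemize}
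\item[$E_1$:] For all $i\in[k]$, we have $\eta/2\le|C_i|T_i\le2\eta$, and the mean of $Z_i$ is within $r_i/200$ of $\mu_i$. Also, $C_0$ has fewer than $\eta$ rings up to time $T_0$.
\item[$E_2$:] For all $i\in[k]$, the list $\Est(\mathbf 1_{C_i},v_i,T_i)$ has a point within $\eps r_i/4$ of $\mu_i$.
\item[$E_3$:] $|P^*|\le2^{16}kRJ/\eps$.
\item[$E_4$:] The run is reliable.
\end{itemize}
The first three events depend only on the clocks and the marks, so the oracle cannot influence them.

The expected number of rings in $C_0$ up to time $T_0$ is at most $\eta/4$. By \eqref{eq:chernoff}, and by \eqref{eq:mean} with $t=1/400$, the event $E_1$ fails with probability at most $\delta/4$ when $c_0$ is large. Condition on clocks that satisfy $E_1$. By Lemma~\ref{lem:est}, $E_2$ fails with probability at most $k2^{-R}\le\delta/4$. The size of $P^*$ is a sum of independent indicators with mean at most $2^{15}kRJ/\eps$, so by \eqref{eq:chernoff} $E_3$ fails with probability at most $\delta/4$. Finally, $E_4$ fails with probability at most $K(1-q)^\beta\le\delta/4$. Assume from now on that all four events hold.

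\paragraph{Phase 1 certifies a complete sample.}
We show by induction that the clusters are output correctly in order of $T_i$, with $C_i$ output at time $T_i$. Let $C_i$ be the remaining cluster with the smallest $T_i$, and note that $T_i\le T_0$.

Any certified multiset consists of $\eta$ samples joined by chains of successful tests, so it lies in one part. Hence nothing is certified in this round before time $T_i$, and only $Z_i$ can be certified at time $T_i$. At that time $Z_i$ is a union of pieces. By reliability, points of different pieces of $Z_i$ are more than $2\rho r_i$ apart.

Suppose that $\rho\ge\sqrt3/2$. By Lemma~\ref{lem:two}, $Z_i$ has at most two pieces, and every evaluation of $\Near_{Z_i}$ agrees with $\mathbf 1_{C_i}$. If there is one piece, step (a) certifies it. If there are two, step (b) considers their union. By $E_2$ its list has a point within $\eps r_i/4$ of $\mu_i$. Lemma~\ref{lem:fine} then shows that $Z_i$ is certified.

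Suppose that $\rho<\sqrt3/2$. Lemma~\ref{lem:three} gives at most three pieces of $Z_i$ and a good hint $h$ formed from their means. Let $u$ be the last sample of these pieces to arrive. The graph of tests among the samples of $C_i$ present at that moment is an induced subgraph of the graph on $Z_i$. So these pieces were already pieces when $u$ arrived, and step (c) tried $h$. By Lemma~\ref{lem:relay} both relays succeeded, and $(u,h)$ was stored. By the same lemma, step (d) certifies $Z_i$ at time $T_i$.

\paragraph{Phases 2 and 3 recover the cluster.}
Every evaluation of $\Mem_{Z_i}$ agrees with $\mathbf 1_{C_i}$. For $\rho\ge\sqrt3/2$ this follows from Lemma~\ref{lem:two}. Otherwise it follows from Lemma~\ref{lem:relay} and the first claim of Lemma~\ref{lem:three}. By $E_2$ and Lemma~\ref{lem:radius}, $C_i$ is one of the candidates. It is never discarded, so it is output. This completes the induction.

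\paragraph{Number of tests.}
Each part contributes at most $\eta$ samples, so the whole run has at most $s=(k+1)\eta$ samples. Recall that $\eta$, $R$ and $J$ are $O(L)$. The counts below cover all rounds together.
\begin{enumerate}
\item There are at most $s^2=O(k^2L^2)$ tests between samples.
\item Inside $\Est$, tests are needed only for points of $Y$, and these points lie in $P^*$. Every test made there for a function $\Near$ pairs a point of $P^*$ with a sample. Since outcomes are stored, there are at most $s|P^*|=O(k^2L^3/\eps)$ such tests.
\item Step (b) considers at most $s^2$ pairs of pieces and calls $\Fine$ $O(R/\eps)$ times for each. This costs $O(k^2L^3/\eps)$ tests.
\item Step (c) makes $O(s^3)=O(k^3L^3)$ calls of $\Relay$.
\item A hint is stored only if $G'$ and $G''$ lie in the part of $v$. So $O(\eta^2)$ hints are stored per sample. Each is tried on at most $s$ samples, and repeating a call needs no new test. Step (d) therefore costs $O(s^2\eta^2)=O(k^2L^4)$ tests.
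\item Phase 2 makes at most $k|P^*|=O(k^2L^2/\eps)$ calls of $\Relay$.
\item Each binary search evaluates $\Mem_Z$ $O(L)$ times, and each elimination evaluates it once. An evaluation costs $O(\eta)$ tests, so Phase 3 costs $O(kL^3/\eps)$ tests.
\end{enumerate}
By Lemma~\ref{lem:relay}, each call of $\Relay$ costs $O(1)$ tests. Items 4 and 5 vanish when steps (c) and (d) are omitted. In either case the total is below $K$ for large $c_1$, so the algorithm is not stopped. \qed

\subsection{Proofs of the Lower Bounds}
\begin{proof}[Proof of Proposition~\ref{prop:anchor}]
Choose a rational $\theta=t/W\in(2\rho-1,\alpha']$ with $\gamma^2<1+\theta+\theta^2$. Let $u_1,u_2,v$ be the vertices of an equilateral triangle of side one. Place $W$ points at each $u_i$ and $t$ points at $v$. Consider the two clusterings in which the points at $v$ join those at $u_1$, or those at $u_2$. The remaining points form a cluster of radius zero.

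The merged cluster has radius $r=1/(1+\theta)$. Its mean is at distance $\theta r$ from its own vertex $u_i$, and at distance $r\sqrt{1+\theta+\theta^2}$ from the other one. So both clusterings are center-based and satisfy the assumptions. Since $\|u_i-v\|=(1+\theta)r>2\rho r$, only coincident points are within reach. The oracle that answers $1$ on coincident points and $0$ otherwise is thus valid for both clusterings, and no algorithm can tell them apart.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $t=\lfloor\alpha/(9\eps)\rfloor\ge2$, $W=\lceil t/\alpha\rceil$, $s=W+t$ and $N=kt$. Then $s\le3t/\alpha\le1/(3\eps)$. Take orthonormal vectors $u_1,\dots,u_k,v_1,\dots,v_N$. The data has $W$ points at each $u_i$ and one point at each $v_j$. Cluster $C_i$ consists of the points at $u_i$ and $t$ of the points $v_j$. There are at least $(k!)^t$ such clusterings.

In each of them all means have the same squared norm $\sigma\le1$. We have $\|x-\mu_i\|^2=1+\sigma-2\ip x{\mu_i}$, where the inner product is $W/s$ or $1/s$ for $x\in C_i$, and zero otherwise. So the clustering is center-based, and $r_i^2=1+\sigma-2/s<2$. A point outside $C_i$ has squared distance
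\[
r_i^2+2/s>(1+1/s)r_i^2\ge(1+3\eps)r_i^2\ge\gamma^2r_i^2
\]
from $\mu_i$. Also $\|u_i-\mu_i\|^2=(t^2+t)/s^2\le2t^2/s^2$, while $r_i^2\ge((s-1)^2+W^2)/s^2\ge2W^2/s^2$. Since $t/W\le\alpha$, the points at $u_i$ are anchors.

Let the oracle answer the $j$-th query exactly when the $j$-th of a sequence of independent coins of bias $q$ shows heads. By Markov's inequality, with probability at least $5/6$ at most $K=\lfloor6qt_0\rfloor$ of the first $t_0$ coins show heads. By averaging, we can fix these coins and those of the algorithm so that at most $K$ queries are answered and at least half of the clusterings are recovered.

Call a positive answer \emph{new} if it does not follow by transitivity from earlier positive answers and the fact that coincident points belong together. A run has at most $N$ new answers, since each merges two of $k+N$ initial classes and at least $k$ classes remain. The positions of the new answers among the answered queries determine the run: any other answer is positive if it is implied, and negative otherwise. Therefore
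\[
\tfrac12(k!)^t\le\sum_{j\le N}\binom Kj .
\]
The left side is at least $2^{(k-1)t-1}\ge2^{N/4}$, and the right side is at most $2^K$. So $4K\ge N$, and the right side is at most $\sum_{j\le N}\binom{4K}{j}\le(4eK/N)^N$. The left side is also at least $(k/(2e))^N$. Hence $K\ge Nk/(8e^2)$, which gives $t_0=\Omega(\alpha k^2/(q\eps))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Place $W$ points at each standard basis vector $e_1,\dots,e_{k+2}$. For each of the $N=\binom{k+2}{3}\le k^3$ three-element sets $I\subseteq[k+2]$, place one point at $a_I=0.63\sum_{j\in I}e_j$. In instance $I$, one cluster consists of $a_I$ and the points at $e_j$ for $j\in I$. The other $k-1$ basis vectors give clusters of radius zero. The points $a_{I'}$ with $I'\ne I$ are outliers.

As $W\to\infty$, the mean of the first cluster tends to $\frac13\sum_{j\in I}e_j$, and its squared radius $r^2$ tends to $2/3$. The squared distance from the limiting mean to $a_{I'}$ is
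\[
3(0.63)^2+\tfrac13-0.42\,|I\cap I'| .
\]
For $I'=I$ this is below $0.265<\frac23(0.64)^2\le\frac23\alpha^2$. For $I'\ne I$ it is above $0.684>\frac23(1.01)^2$. The squared distance to $e_j$ for $j\notin I$ is $4/3$. Finally, $2\rho\sqrt{2/3}<\sqrt2$. So for large $W\ge8N$ the instance is center-based, has margin $\gamma$ and has anchors, and points at different basis vectors are not within reach.

Let the oracle return $1$ with probability $q$ on pairs within reach, and $0$ in all other cases. Compare it with a reference oracle that uses the same coins but returns $1$ only on coincident points. In instance $I$, the two differ only on queries between $a_I$ and a point at a basis vector. Let $t_I$ be the expected number of such queries in the reference run, so that $\sum_It_I\le t_0$. The run on instance $I$ departs from the reference run with probability at most $qt_I$. The output of the reference run is correct for at most one $I$. Averaging over $I$ gives $2/3\le(1+qt_0)/N$. Since $N\ge4$, we conclude that $t_0\ge N/(3q)=\Omega(k^3/q)$.
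\end{proof}

\end{document}
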